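# On the size and computability of dominating families of multi-branch split sets and bounded max-facet-width sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Morán proved that, for a rational polyhedron $P\subseteq\mathbb R^n$, every family of unions of $t$ open polyhedra of max-facet-width at most $l$ has a finite dominating subfamily. We make this theorem effective. If the points and rays generating $P$ have height at most $\Delta$, then every such union is dominated by one with coefficients at most $(2l\Delta)^{2^{O(nt)}}$. The dominating set is a $t$-branch split set, or is lattice-free, whenever the original one is. For $t$-branch split sets with $t\ge2$ and $n\ge9$, coefficients of order $\Delta^{2^{\Omega(nt)}}$ can be necessary for domination. For an arbitrary family, we compute a finite dominating subfamily from an oracle that finds a member covering a given finite set. It follows from either upper bound or algorithm that the $t$-branch split closure of a rational polyhedron is computable. We also show that, for fixed $t$, non-membership in this closure is in NP.

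## 1 Introduction

A family of cutting planes is usually infinite, and a basic question is whether finitely many of its members imply the others. Cook, Kannan and Schrijver [8] showed that they do for the split cuts of a rational polyhedron. Andersen, Cornuéjols and Li [1] extended this to arbitrary families of split sets, and Andersen, Louveaux and Weismantel [2] to maximal lattice-free polyhedra of bounded max-facet-width. Averkov [3] proved a stronger statement: every family of polyhedra of bounded max-facet-width has a finite subfamily such that each member of the family is dominated by a single member of the subfamily.

Li and Richard [14] introduced cuts derived from unions of split sets. Dash, Günlük and Morán proved that unions of two split sets give polyhedral closures [10]. In [11] they proved finite domination for unions of any fixed number $t$ of sets of bounded max-facet-width, and later they obtained a similar theorem for lattice closures [12]. The proof in [11] relies on products of well-quasi-orders, and the theorem comes with no bound on the dominating sets and no procedure for finding them.

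For $t=1$ much more is known. Vielma [16] and Dash, Günlük and Lodi [9] gave explicit finite descriptions of the split closure. Caprara and Letchford [6] showed that split separation is NP-complete, and Bhardwaj and Narayanan [5] recently solved it in polynomial time in fixed dimension. When several disjunctions interact, reducing their coefficients is harder. Dadush and Tiwari [13] do so for branching proofs of infeasibility, but they allow the number of disjunctions to grow by a factor $O(n)$. We know of no earlier coefficient bound for dominating $t$-branch sets with $t\ge2$.

In this paper we give such a bound for all $t$ and determine its order of growth for $t$-branch split sets. We also give an algorithmic version of the theorem of [11] for arbitrary families. Our proofs do not use that theorem.

### 1.1 Preliminaries

An *integral function* is an affine function $f(x)=a^Tx+c$ with $(a,c)\in\mathbb Z^{n+1}$. We identify $f$ with $(a,c)$ and write $\|f\|$ for its largest absolute entry. For a positive integer $l$, an *$l$-atom* is a nonempty set

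$$M(F)=\{x\in\mathbb R^n: 0<f(x)<l\text{ for all }f\in F\},$$

where $F$ is a finite nonempty set of nonconstant integral functions. A strip of integer width less than $l$ is an intersection of two strips of width $l$. Hence the $l$-atoms are the interiors of the full-dimensional rational polyhedra of max-facet-width at most $l$, in the sense of [3, 11]. A *split set* is an atom with $l=1$ and $|F|=1$.

We call the following three families *standard*:

- $\mathcal T^*_{t,l}$, the unions of $t$ not necessarily distinct $l$-atoms;
- the members of $\mathcal T^*_{t,l}$ that contain no integer point;
- $\mathcal T^*_t$, the unions of $t$ split sets, or *$t$-branch split sets* (here $l=1$).

A union has *coefficients at most $B$* if it has a description in which $\|f\|\le B$ for every function used. For given $n,t,l$ and $B$ there are finitely many such unions.

A set $T'$ *dominates* $T$ on $P$ if $\operatorname{conv}(P\setminus T')\subseteq\operatorname{conv}(P\setminus T)$. A subfamily of $\mathcal T$ is *dominating* if every member of $\mathcal T$ is dominated by one of its members. The closure of $P$ is

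$$\operatorname{Cl}(P,\mathcal T)=\bigcap_{T\in\mathcal T}\operatorname{conv}(P\setminus T).$$

For $x\in\mathbb Q^n$, let $q$ be the least positive integer with $qx\in\mathbb Z^n$ and put $\hat x=(qx,q)$. The *height* of $x$ is $\operatorname{ht}(x)=\|\hat x\|_1$. A nonempty rational polyhedron has *height at most $\Delta$* if

$$P=\operatorname{conv}(X)+\operatorname{cone}(R),\tag{1}$$

where $X$ is a finite set of rational points of height at most $\Delta$ and $R$ is a finite set of integer vectors of $\ell_1$-norm at most $\Delta$.

We use a standard consequence of Cramer's rule (see [15]), obtained by intersecting a cone with each orthant.

**(C)** If $G$ is an integer matrix, the cone $\{g\in\mathbb R^k:Gg\ge0\}$ is generated by integer vectors whose entries are, up to sign, $0$, $1$, or subdeterminants of $G$ of order less than $k$.

The absolute value of a determinant is at most the product of the $\ell_1$-norms of its rows. By (C), a nonempty polyhedron given by inequalities with integer data bounded by $\alpha\ge1$ has height at most $(n+1)!\,\alpha^n$. Conversely, a polyhedron of height at most $\Delta$ is given by inequalities with integer data bounded by $\Delta^n$.

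### 1.2 Summary of results

Theorem 2 of [11] states that every $\mathcal T\subseteq\mathcal T^*_{t,l}$ has a finite dominating subfamily for every rational polyhedron $P$. Define

$$B(\Delta,d)=\big((t+1)(n+2)\,l\Delta\big)^{(t+1)\,2^{t(d+1)}}.\tag{2}$$

Our main result, Theorem 1, concerns standard families. If $P$ has dimension $d$ and height at most $\Delta$, then the members with coefficients at most $B(\Delta,d)$ form a dominating subfamily.

No bound of this kind can hold for arbitrary families, as a family with one member shows. For these, Theorem 2 computes a finite dominating subfamily from a covering oracle. In particular, it implies the theorem of [11].

Theorem 3 shows that for $\mathcal T_t^*$ with $t\ge2$ and $n\ge9$, the best possible exponent of $\Delta$ in Theorem 1 is $2^{\Theta(nt)}$. For $\mathcal T_1^*$ the exponent $2n+2$ suffices.

The last two theorems concern closures. For a standard family and integral $A,b$, the closure of $\{x:Ax\le b\}$ is generated by sets whose normal vectors are bounded independently of $b$ (Theorem 4). For fixed $t$, a rational point outside the $t$-branch split closure is cut off by a $t$-branch split set of polynomial encoding length (Theorem 5).

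### 1.3 Our proof technique

To dominate a union $T$, we record a few rational points in each of its atoms. We replace each atom by one with small coefficients that agrees with it on the affine hull of its recorded points. Let $T'$ be the resulting union. If $T'$ fails to dominate $T$, then one of the points generating $\operatorname{conv}(P\setminus T')$ lies in an atom of $T$. This point has small height, and it lies outside the affine hull recorded for that atom. We record it and repeat. The affine hulls can grow at most $t(d+1)$ times in total.

For the lower bound, we show that two split sets covering an initial part of an edge can be forced to multiply two integers. We then chain $\Omega(nt)$ such multiplications.

## 2 Test points and interpolation

The first lemma is closely related to [3, Proposition 2.1] and [11, Lemma 8].

**Lemma 1.** *Let $T\in\mathcal T^*_{t,l}$, $y\notin T$ and $g\in\mathbb Z^n$. Then $\{s\in\mathbb R:y+sg\in T\}$ is a union of at most $t$ intervals, each of length at most $l$. Moreover, for every nonempty rational polyhedron $P$,*

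$$\operatorname{conv}(P\setminus T)+\operatorname{rec}(P)=\operatorname{conv}(P\setminus T).$$

*Proof.* Consider an atom $M(F)$ of $T$. If every $f\in F$ is constant on $y+\mathbb Rg$, then the atom misses this line, because it misses $y$. Otherwise some $f(y+sg)$ has a nonzero integer slope in $s$, which confines $s$ to an interval of length at most $l$.

If $y\in P\setminus T$ and $g\in\operatorname{rec}(P)\cap\mathbb Z^n$, it follows that $y+sg\in P\setminus T$ for all large $s$. Hence $y+\mathbb R_+g\subseteq\operatorname{conv}(P\setminus T)$. The last claim follows by taking convex combinations, since integer vectors generate $\operatorname{rec}(P)$. ∎

The next lemma quantifies the observation [11, Theorem 3] that, for pointed $P$, the vertices of $\operatorname{conv}(P\setminus T)$ lie on faces of $P$ of dimension at most $t$.

**Lemma 2.** *Let $P$ have height at most $\Delta$. Let $T'=\bigcup_{i=1}^tM(F_i)\in\mathcal T^*_{t,l}$, where $\|f\|+l\le\beta_i$ for all $f\in F_i$. One can compute a finite set $V(T')\subseteq P\setminus T'$ of rational points of height at most $(t+1)!\,\Delta^{t+1}\beta_1\cdots\beta_t$ such that*

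$$\operatorname{conv}(P\setminus T')=\operatorname{conv}(V(T'))+\operatorname{rec}(P).$$

*Consequently, $T'$ dominates every $T\in\mathcal T^*_{t,l}$ that is disjoint from $V(T')$.*

*Proof.* With $X$ and $R$ as in (1), let $W=\{\hat x:x\in X\}\cup\{(r,0):r\in R\}$. Then $x\in P$ if and only if $(x,1)\in\operatorname{cone}(W)$. Also, $x\notin T'$ if and only if there are functions $g_i\in\{-f,\ f-l:f\in F_i\}$ with $g_i(x)\ge0$ for all $i$. For each choice of $g_1,\dots,g_t$, consider the pointed cone

$$\Big\{\lambda\in\mathbb R_+^W:\ \sum_{w\in W}\lambda_w\,(g_i\cdot w)\ge0\text{ for }i=1,\dots,t\Big\}.$$

Each extreme ray has support of size $s+1$ for some $s\le t$. It is spanned by an integer vector $\lambda$ whose nonzero entries are absolute values of $s\times s$ minors of the matrix $(g_i\cdot w)$, the empty minor being $1$. Since $|g_i\cdot w|\le\beta_i\Delta$, these entries are at most $t!\,\Delta^t\beta_1\cdots\beta_t$. So the integer vector $(u,q)=\sum_w\lambda_ww$ has $\ell_1$-norm at most $(t+1)!\,\Delta^{t+1}\beta_1\cdots\beta_t$.

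If $q=0$, then $u\in\operatorname{rec}(P)$. If $q>0$, then $u/q\in P\setminus T'$, and we put this point in $V(T')$. Decomposing into extreme rays gives $P\setminus T'\subseteq\operatorname{conv}(V(T'))+\operatorname{rec}(P)$. The remaining claims follow from Lemma 1. ∎

We also need a bound on integer solutions of linear equations, of the kind given by von zur Gathen and Sieveking [17]. It matters here that the height of each point enters only once.

**Lemma 3.** *Let $v_1,\dots,v_k\in\mathbb Q^n$ be affinely independent, with $k\ge1$. Let $E$ be their affine hull and $H=\prod_j\operatorname{ht}(v_j)$.*

*(a) $E$ is the common zero set of $n+1-k$ nonconstant integral functions $\kappa$ with $\|\kappa\|\le H$.*

*(b) If $f$ is integral and $|f(v_j)|\le l$ for all $j$, then some integral function $f'$ agrees with $f$ on $E$ and satisfies $\|f'\|\le(n+1)lH$.*

*Proof.* Let $U$ be the matrix with rows $\hat v_1,\dots,\hat v_k$. Choose a $k\times k$ submatrix $U_0$ that maximizes $D=|\det U_0|$, and call its columns basic. Then $1\le D\le H$.

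For each nonbasic column $U_c$, Cramer's rule gives an integer vector $\kappa_c\in\ker U$ with entry $D$ in position $c$, zeros in the other nonbasic positions, and $\|\kappa_c\|=D$. These vectors form a basis of $\ker U$, the space of affine functions vanishing on $E$. This proves (a).

Subtract integer multiples of the $\kappa_c$ from $f$ to obtain $f'$ with all nonbasic entries in $[0,D)$. The basic part of $f'$ is

$$U_0^{-1}(Uf)-\sum_{c\text{ nonbasic}}f'_c\,U_0^{-1}U_c.$$

The $j$th entry of $Uf$ is at most $l\operatorname{ht}(v_j)$ in absolute value. By the cofactor formula, the entries of column $j$ of $U_0^{-1}$ are at most $H/\operatorname{ht}(v_j)$ in absolute value. By the maximality of $D$, the entries of $U_0^{-1}U_c$ lie in $[-1,1]$. Therefore $\|f'\|\le klH+(n+1-k)H\le(n+1)lH$. ∎

**Lemma 4.** *Let $M$ be an $l$-atom, let $V\subseteq M$ be a possibly empty set of affinely independent rational points, and let $H=\prod_{v\in V}\operatorname{ht}(v)$. There is an $l$-atom $M'$ with coefficients at most $(n+1)lH$ such that*

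$$M'\cap\operatorname{aff}(V)=M\cap\operatorname{aff}(V).$$

*If $l=1$ and $M$ is a split set, then so is $M'$. If $M$ contains no integer point, then neither does $M'$.*

*Proof.* If $V=\emptyset$, take $M'=M(\{x_1,\,x_1+l-1\})=\{x:0<x_1<1\}$.

Otherwise write $M=M(F)$ and replace each $f\in F$ by the function $f'$ of Lemma 3(b). A constant $f'$ has its value in $(0,l)$, so it can be discarded. This does not occur if $l=1$ or $|V|=n+1$. If $l\ge2$, also include $\kappa+1$ and $\kappa+l-1$ for each $\kappa$ of Lemma 3(a). On $\operatorname{aff}(V)$ these functions take values in $(0,l)$. The resulting set of functions is nonempty, and it defines an atom $M'$ with the required intersection and coefficients.

If $l=1$, then $M'$ contains no integer point and we have added no functions, so split sets are preserved. If $l\ge2$, an integer point $x\in M'$ satisfies $-1<\kappa(x)<1$ for every $\kappa$. It therefore lies in $\operatorname{aff}(V)$, and hence in $M$. ∎

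## 3 Dominating subfamilies

### 3.1 Main result

**Theorem 1.** *Let $P\subseteq\mathbb R^n$ be a nonempty rational polyhedron of dimension $d$ and height at most $\Delta$. Let $\mathcal T$ be a standard family and $B=B(\Delta,d)$. Every $T\in\mathcal T$ is dominated on $P$ by some $T'\in\mathcal T$ with coefficients at most $B$.*

*Moreover, $\operatorname{Cl}(P,\mathcal T)$ is defined by inequalities with integer data bounded by $B^n$, and it can be computed from $P$, $t$ and $l$.*

*Proof.* Let $T=M_1\cup\dots\cup M_t$ and $C=((t+1)(n+2)l\Delta)^{t+1}$. We maintain affinely independent sets of rational points $V_i\subseteq M_i\cap P$, all initially empty. Put

$$H_i=\prod_{v\in V_i}\operatorname{ht}(v),\qquad H=H_1\cdots H_t.$$

Apply Lemma 4 to each pair $(M_i,V_i)$, and let $T'=M'_1\cup\dots\cup M'_t$. Then $T'\in\mathcal T$, and its coefficients are at most $(n+1)lH\le CH$. By Lemma 2 with $\beta_i=(n+2)lH_i$, every point of $V(T')$ has height at most

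$$(t+1)!\,\Delta^{t+1}\big((n+2)l\big)^tH\le CH.$$

If $V(T')\cap T=\emptyset$, then $T'$ dominates $T$ and we stop. Otherwise choose $i$ and $v\in V(T')\cap M_i$. We have $v\notin M_i'$, while $M_i$ and $M_i'$ agree on $\operatorname{aff}(V_i)$. Hence $v\notin\operatorname{aff}(V_i)$. Add $v$ to $V_i$ and repeat.

Each $V_i$ has at most $d+1$ points, so we stop after at most $t(d+1)$ additions. The quantity $CH$ starts at $C$, and each addition at most squares it. At termination, therefore,

$$CH\le C^{2^{t(d+1)}}=B.$$

This proves the first claim. It also shows that $\operatorname{conv}(P\setminus T')$ is empty or has height at most $B$, which gives the bound $B^n$.

To compute the closure, list all descriptions with coefficients at most $B$ and keep those that define members of $\mathcal T$. This can be decided by linear and integer programming. Then intersect the polyhedra given by Lemma 2. ∎

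For fixed $n$, $t$ and $l$, the bound $B$ is polynomial in $\Delta$. In particular, $\mathcal T^*_t$ has a dominating subfamily with at most $(2B+1)^{t(n+1)}$ members, which is polynomial in $\Delta$ for fixed $n$ and $t$.

### 3.2 Arbitrary families

A *covering oracle* for $\mathcal T\subseteq\mathcal T^*_{t,l}$ receives a finite set $Y\subseteq\mathbb Q^n$. It returns a description of some $T\in\mathcal T$ with $Y\subseteq T$, or reports that there is none.

For example, let $\mathcal T$ consist of the $t$-branch split sets whose coefficients satisfy a given rational system of linear inequalities and congruences. After assigning the points of $Y$ to the $t$ split sets in all possible ways, a query reduces to finitely many integer programs.

Consider the following recursive procedure.

> **Search$(Y)$.** Query the oracle with $Y$. If no member contains $Y$, return. Otherwise output the member $T_Y$ that was found, and call Search$(Y\cup\{v\})$ for each $v\in V(T_Y)$.

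**Theorem 2.** *Let $P$ be a nonempty rational polyhedron and let $\mathcal T\subseteq\mathcal T^*_{t,l}$. For every covering oracle for $\mathcal T$, Search$(\emptyset)$ terminates and outputs a finite dominating subfamily of $\mathcal T$ for $P$. Thus $\operatorname{Cl}(P,\mathcal T)$ is a rational polyhedron that can be computed using the oracle.*

*Proof.* Suppose the tree of calls is infinite. It is finitely branching, so König's lemma gives an infinite path. Along this path we obtain rational points $v_1,v_2,\dots$ and sets $T_1,T_2,\dots$ with $v_j\in T_k$ for $j<k$ and $v_k\notin T_k$.

Color each pair $j<k$ by the index of an atom of $T_k$ that contains $v_j$. By Ramsey's theorem, after passing to a subsequence there are $l$-atoms $M_k$ such that

$$v_j\in M_k\ \text{ for }j<k,\qquad v_k\notin M_k.\tag{3}$$

Choose $m$ such that $E=\operatorname{aff}\{v_1,\dots,v_m\}$ contains every $v_j$, and let $q$ be a common denominator of $v_1,\dots,v_m$. For $k>m$, each function defining $M_k$ takes its values at these $m$ points in the finite set $(0,l)\cap q^{-1}\mathbb Z$. These functions therefore have finitely many restrictions to $E$, and there are finitely many sets $M_k\cap E$. So $M_k\cap E=M_{k'}\cap E$ for some $k<k'$. By (3), the point $v_k$ lies in the second set and not in the first, a contradiction.

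Now let $T\in\mathcal T$, and take a deepest call whose argument $Y$ is contained in $T$. Since $T$ is a valid answer to this query, the oracle returns some $T_Y$. By the choice of the call, no point of $V(T_Y)$ lies in $T$. Lemma 2 shows that $T_Y$ dominates $T$. ∎

The finiteness of the set of values at an interior rational point is also the arithmetic ingredient of Averkov's proof [3, Lemma 2.3]. The use of Ramsey's theorem on configurations such as (3) is a standard device in model theory.

## 4 The size of dominating $t$-branch split sets

### 4.1 A single split set

For $t=1$ the exponent of $\Delta$ can be taken linear in $n$. Explicit bounds for generating the split closure appear in [9, 16]. For comparison with Theorem 3, we record a bound for domination.

**Proposition 5.** *If $P$ has height at most $\Delta$, then every split set $S=\{x:0<f(x)<1\}$ is dominated on $P$ by a split set with coefficients at most $(n+2)\Delta^{2n+2}$.*

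*Proof.* Use (1) and let $X_0=X\cap S$. If $X_0=\emptyset$, then $\operatorname{conv}(P\setminus S)=P$ by Lemma 1, and any split set will do. Otherwise $\Delta\ge2$. Let $D$ consist of $R$ and the vectors $qq'(x'-x)$, where $x,x'\in X$ have denominators $q,q'$.

Let $K$ be the cone of pairs $(g,\lambda)$, with $g$ a real affine function and $\lambda\ge0$, that satisfy two conditions. First, $g=\lambda f$ on $X_0$. Second, along each vector of $D$, the slope of $g$ is zero or has the same sign as the slope of $f$. This cone is defined by integer rows of $\ell_1$-norm at most $\Delta^2$. By (C) and Carathéodory's theorem,

$$(f,1)=\sum_s\mu_s(g_s,\lambda_s),\qquad \mu_s\ge0,$$

for at most $n+2$ integer vectors $(g_s,\lambda_s)\in K$ with entries bounded by $\Delta^{2n+2}$.

Put $f'=f-\sum_{s:\lambda_s=0}\lfloor\mu_s\rfloor g_s$. Since $\mu_s\le1$ whenever $\lambda_s\ne0$, this function satisfies the stated bound. It agrees with $f$ on $X_0$, so it is nonconstant and defines a split set $S'$. Along each vector of $D$, its slope lies between zero and that of $f$.

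By the proof of Lemma 2, each $v\in V(S')$ lies on a segment $[x,x']$ or a ray $x+\mathbb R_+r$, with $x,x'\in X$ and $r\in R$. If no endpoint is in $X_0$, then $v\in\operatorname{conv}(P\setminus S)$. If, say, $x\in X_0$, then $f'(v)$ lies between $f(x)$ and $f(v)$, so $v\notin S'$ implies $v\notin S$. Lemmas 1 and 2 now show that $S'$ dominates $S$. ∎

### 4.2 A polytope that forces multiplications

Let $t\ge2$, $n\ge9$ and $N\ge1$ be integers, and let $m$ be the largest even integer with $m\le n-5$. Write the points of $\mathbb R^n$ as

$$(y,u,z)\in\mathbb R^3\times\mathbb R^m\times\mathbb R^{n-m-3},$$

and identify $y$ with the polynomial $y(\tau)=y_0+y_1\tau+y_2\tau^2$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, and set $e_0=e_{-1}=0$.

**The split sets.** Let $K=m\lfloor t/2\rfloor$. Write each $k\in\{1,\dots,K\}$ as $k=(\beta-1)m+q(k)$ with $1\le q(k)\le m$, and say that $k$ belongs to block $\beta$. Put $i(k)=2\beta-1$ if $q(k)$ is odd and $i(k)=2\beta$ if $q(k)$ is even. Put $i(0)=2$. For all $k\ge1$,

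$$i(k)\equiv q(k)\pmod 2,\qquad |i(k)-i(k-1)|=1.$$

Define $a_0=N$ and

$$a_k=2a_{k-1}\mu_k+1,\qquad\text{where }\ \mu_k=\begin{cases}1&\text{if }q(k)\le2,\\ a_{k-2}+1&\text{if }q(k)\ge3.\end{cases}\tag{4}$$

Let $T=\bigcup_{i=1}^t\{0<f_i<1\}$, where

$$f_i(y,u,z)=y(i)+\sum_{k\ge1:\ i(k)=i}a_k\,u_{q(k)}.$$

**The polytope.** Let $\Lambda_i$ be the lattice of integer vectors with $y(i)=0$ and with $u_q=0$ for all $q\equiv i\pmod2$. Its rank is $\rho=n-1-m/2$. It has a basis $b_1^i,\dots,b_\rho^i$ consisting of $(\tau-i,0,0)$, $(\tau(\tau-i),0,0)$ and unit vectors. Order the basis so that $b^i_1$ and $b^i_2$ are the unit vectors of $z_1$ and $z_2$. Write $\zeta(\gamma)$ for the vector with $z_1=\gamma$, $z_2=\gamma^2$ and all other entries zero.

The polytope $P$ is the convex hull of the following *pieces*. Number the pieces consecutively from $1$. In each formula, $\gamma$ denotes the number of the piece being defined.

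**(A)** For each $i\le t$, there are $t\rho+1$ points of the form $(\tau-i+\frac12,0,0)+\sum_{s=1}^\rho\gamma^sb_s^i$.

**(B)** For each $i\le t$, there is one point $(\tau-i+\frac14,0,0)+\zeta(\gamma)$.

**(E)** For each $k\in\{1,\dots,K\}$ and $c\in\{1,\dots,t\}$, there is a segment

$$\{w_k+sr_k+c\,\eta_k+\zeta(\gamma):0\le s\le1\}.$$

Here, with $i=i(k-1)$ and $j=i(k)$,

$$w_k=\big(\tfrac12-\tfrac32(j-i)(\tau-i),\ -e_{q(k)-2},\ 0\big),\qquad \eta_k=\big((\tau-i)(\tau-j),\,0,\,0\big),$$

$$r_1=\big(N(\tau-1),\,e_1,\,0\big),\qquad r_k=\big(0,\ e_{q(k-1)}+e_{q(k)},\ 0\big)\ \text{ for }k\ge2.$$

Piece number $\gamma$ is a face of $P$, namely the face on which $z_2-2\gamma z_1$ is minimized.

On each of the $t$ segments with index $k$, and with $i,j$ as above, substitution gives

$$f_i=\tfrac12+a_{k-1}s,\qquad f_j=-\mu_k+a_ks.\tag{5}$$

Put $\sigma_k=1/(2a_{k-1})$ and $\sigma'_k=(\mu_k+1)/a_k$. By (4),

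$$\mu_k/a_k<\sigma_k<\sigma'_k<1.\tag{6}$$

**Lemma 6.** *Every set $T'$ that dominates $T$ on $P$ contains the points (A) and (B), and the part $0\le s<\sigma_k'$ of each segment (E) with index $k$.*

*Proof.* The function $f_i$ equals $\frac12$ at the points (A) with index $i$ and $\frac14$ at the point (B) with index $i$. By (5), on a segment with index $k$ the set $T$ covers $0\le s<\sigma_k$ and $\mu_k/a_k<s<\sigma'_k$. By (6), it therefore covers $0\le s<\sigma'_k$.

For every face $G$ of $P$ we have $\operatorname{conv}(P\setminus T)\cap G=\operatorname{conv}(G\setminus T)$. So none of the listed points lies in $\operatorname{conv}(P\setminus T)$. This set contains $P\setminus T'$, and the claim follows. ∎

**Lemma 7.** *Suppose a $t$-branch split set $T'=\bigcup_{i=1}^t\{0<g_i<1\}$ dominates $T$ on $P$. Then some $g_i$ has a coefficient equal to $\pm a_K$.*

*Proof.* We first show that, after renumbering and replacing some $g_i$ by $1-g_i$,

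$$g_i=y(i)+\sum_{q\equiv i\ (\mathrm{mod}\ 2)}\alpha_{iq}u_q\qquad(i=1,\dots,t)\tag{7}$$

for some integers $\alpha_{iq}$.

Fix $i$. By Lemma 6, one of the split sets $\{0<g<1\}$ of $T'$ contains $\rho+1$ of the points (A) with index $i$. These points differ by integer vectors, so $g$ has the same value at all of them. Along the curve in (A), $g$ is a polynomial in $\gamma$ of degree at most $\rho$, so it is constant. Hence the linear part of $g$ vanishes on $\Lambda_i$. The constant value is a half-integer in $(0,1)$, so it is $\frac12$. Consequently

$$g=\tfrac12+\alpha\big(y(i)-\tfrac12\big)+\sum_{q\equiv i\ (\mathrm{mod}\ 2)}\alpha_{iq}u_q,$$

where $\alpha$ is an odd integer because $g$ is integral.

On the line $\{(\tau+\theta,0,0):\theta\in\mathbb R\}$, this split set covers a nonempty part of the interval $-i<\theta<1-i$ and nothing else. These intervals are disjoint. So different indices $i$ give different split sets, and we have accounted for all $t$ of them. None depends on $z$, so the point (B) with index $i$ must lie in the $i$th one. This gives $|\alpha|<2$, hence $\alpha=\pm1$, and (7) follows.

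We now prove by induction on $k$ that $a'_k:=\alpha_{i(k),q(k)}$ equals $a_k$. Let $i=i(k-1)$ and $j=i(k)$. By (7) and the induction hypothesis, the substitution that gave (5) gives

$$g_i=\tfrac12+a_{k-1}s,\qquad g_j=-\mu_k+a'_ks$$

on every segment with index $k$. For $k=1$ this uses only (7).

Fix $s\in[\sigma_k,\sigma'_k)$ and consider the $t$ points with parameter $s$ on these segments. For $h\notin\{i,j\}$, the values of $g_h$ at two of them differ by a nonzero integer $(c-c')(h-i)(h-j)$. So the $h$th split set contains at most one of the points. The $i$th contains none, since $g_i\ge1$ there. All $t$ points lie in $T'$ by Lemma 6, so one of them lies in the $j$th split set. Thus

$$0<-\mu_k+a'_ks<1\qquad\text{for all }s\in[\sigma_k,\sigma'_k).$$

Taking $s=\sigma_k$ gives $a'_k>2a_{k-1}\mu_k$, so $a'_k\ge a_k$. Letting $s\to\sigma'_k$ gives $a'_k\le a_k$. ∎

### 4.3 The lower bound

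Let $\phi_1=\phi_2=1,\ \phi_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.** *Let $t\ge2$ and $n\ge9$, and let $m$ be the largest even integer with $m\le n-5$. For every integer $N\ge1$ there are a rational polytope $P\subseteq\mathbb R^n$ and a set $T\in\mathcal T^*_t$ with the following properties. The polytope has $O(nt^2)$ vertices and height at most $4N+(nt)^{O(n)}$. Every description of a $t$-branch split set that dominates $T$ on $P$ has a coefficient of absolute value at least*

$$(2N)^{\phi_m^{\lfloor t/2\rfloor}}.$$

*Proof.* Take $P$ and $T$ from Section 4.2. There are $O(nt^2)$ pieces, and all denominators divide $4$. Only $r_1$ depends on $N$. It has $\ell_1$-norm $2N+1$ and occurs in vertices with denominator $2$. This gives the bounds on $P$.

By (4), the sequence $(a_k)$ is increasing, $a_1\ge2N$, and $a_k\ge a_{k-1}a_{k-2}$ whenever $q(k)\ge3$. So if the first term of a block is at least $Z$, its last term is at least $Z^{\phi_m}$. There are $\lfloor t/2\rfloor$ blocks, and therefore $a_K\ge(2N)^{\phi_m^{\lfloor t/2\rfloor}}$. Now apply Lemma 7. ∎

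For large $N$ we may take $\Delta=5N$. Since $\phi_m\ge2^{m/4}$, Theorems 1 and 3 show that the best exponent of $\Delta$ for $\mathcal T^*_t$ is $2^{\Theta(nt)}$ throughout the range $t\ge2$, $n\ge9$.

For $t=2$ and $N=1$, the vertex list of $P$ has encoding length polynomial in $n$. Yet every dominating subfamily of $\mathcal T_2^*$ has a member that needs $2^{\Omega(n)}$ bits.

## 5 Closures and separation

To generate a closure, it is enough to cut off each point outside it by some member of the family. This is weaker than domination, and it permits two further bounds.

### 5.1 Independence of the right-hand side

The next lemma uses the cone decomposition from the proximity theorem of Cook, Gerards, Schrijver and Tardos [7]. In this subsection $P=\{x:Ax\le b\}$ with $A$ and $b$ integral, and $\delta\ge1$ is an integer bounding the absolute values of the subdeterminants of $A$.

**Lemma 8.** *Let $T\in\mathcal T^*_{t,l}$ and $L=2tln\delta$. Every $x\in\operatorname{conv}(P\setminus T)$ is a convex combination of points $y\in P\setminus T$ with $\|y-x\|_\infty\le L$.*

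*Proof.* Choose a compact box $J$ such that $x\in\operatorname{conv}(Y)$, where $Y=(P\cap J)\setminus T$. The convex hull of $\{(y,\|y\|_2^2):y\in Y\}$ is compact. So among the convex combinations $x=\sum_k\lambda_ky_k$ with $y_k\in Y$ and $\lambda_k>0$, one minimizes $\sum_k\lambda_k\|y_k\|_2^2$. It suffices to show that any two of its points $y,y'$ satisfy $\|y-y'\|_\infty\le L$.

Suppose not. Consider the cone of vectors $g$ such that each entry of $(Ag,g)$ is zero or has the sign of the corresponding entry of $(A(y-y'),\,y-y')$. By (C), $y-y'$ is a nonnegative combination of at most $n$ nonzero integer vectors of this cone with entries bounded by $\delta$. One of them, $g$, has a multiplier $\mu>2tl$.

The sign conditions imply that $y-sg$ and $y'+sg$ lie in $P\cap J$ for $0\le s\le\mu$, and that $g^T(y-y')\ge\mu\|g\|_2^2$. By Lemma 1, the values of $s$ for which either point lies in $T$ have total length at most $2tl$. So both points lie in $Y$ for some $s\in(0,\mu)$.

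Move the same small weight from $y$ to $y-sg$ and from $y'$ to $y'+sg$. This preserves $x$, and it changes the objective by a positive multiple of

$$-2s\,g^T(y-y')+2s^2\|g\|_2^2\le2s(s-\mu)\|g\|_2^2<0.$$

This contradicts minimality. ∎

**Theorem 4.** *Let $A$ and $b$ be integral and let $\mathcal T$ be a standard family. Let $\mathcal T_0$ consist of the integer translates of the members of $\mathcal T$ with coefficients at most $B(4tln^2\delta^2,\,n)$. Then $\operatorname{Cl}(P,\mathcal T)=\operatorname{Cl}(P,\mathcal T_0)$.*

*Proof.* Standard families are invariant under integer translations, so $\mathcal T_0\subseteq\mathcal T$. Suppose $x\in P\setminus\operatorname{conv}(P\setminus T)$ for some $T\in\mathcal T$. Put $z=\lfloor x\rfloor$ and

$$Q=P\cap\big(z+[-L-1,\,L+1]^n\big).$$

The vertices of $Q-z$ have denominators at most $\delta$, so their heights are at most $\delta(n(L+1)+1)\le4tln^2\delta^2$. Theorem 1, applied to $Q-z$ and $T-z$, gives $T'\in\mathcal T_0$ that dominates $T$ on $Q$. Hence $x\notin\operatorname{conv}(Q\setminus T')$. By Lemma 8, $x\notin\operatorname{conv}(P\setminus T')$. ∎

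### 5.2 Short certificates for fixed $t$

For a system $Q=\{x:A_Qx\le b_Q\}$, write $K_Q=\{(u,\lambda):A_Qu\le\lambda b_Q,\ \lambda\ge0\}$. These are the cones in the disjunctive formulation of Balas [4].

**Theorem 5.** *Fix $t$. Let $P=\{x:Ax\le b\}$ be rational and let $x^*\notin\operatorname{Cl}(P,\mathcal T^*_t)$ be a rational point. Then $x^*\notin\operatorname{conv}(P\setminus T')$ for some $T'\in\mathcal T^*_t$ whose encoding length is polynomial in that of $(A,b,x^*)$. Consequently, non-membership in the $t$-branch split closure is in NP, with $n$ part of the input.*

*Proof.* Choose $T=\bigcup_iS_i$, with $S_i=\{0<f_i<1\}$, such that $x^*\notin\operatorname{conv}(P\setminus T)$. We maintain affinely independent sets of rational points $V_i\subseteq S_i$. A $t$-branch split set $\bigcup_i\{0<f_i'<1\}$ is *compatible* if $f_i'=f_i$ on $V_i$ for all $i$.

We also maintain a list of *cells* $(Q,I)$. Here $Q$ is given by $Ax\le b$ and further rational constraints, $I\subseteq\{1,\dots,t\}$, and $Q\cap S_i=\emptyset$ for $i\in I$. The invariant is:

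$(*)$ If $T'$ is compatible and $x^*$ is a convex combination, with positive weights, of points of $P\setminus T'$, then each of these points lies in a cell.

Initially all $V_i$ are empty and the only cell is $(P,\emptyset)$. In each round, consider the polyhedron

$$\Xi=\Big\{(\xi_Q)_Q:\ \xi_Q\in K_Q,\ \sum_Q\xi_Q=(x^*,1)\Big\},$$

with one component for each cell. A combination as in $(*)$ gives a point of $\Xi$ when its terms are grouped by cells. So if $\Xi=\emptyset$, every compatible $T'$ cuts off $x^*$. In that case we stop and take the compatible set given by Lemma 3(b), using $f_i'=x_1$ when $V_i=\emptyset$.

Otherwise choose a rational point $((u_Q,\lambda_Q))_Q$ in the relative interior of $\Xi$. Delete the cells with $\lambda_Q=0$. In each remaining cell, turn the inequalities that are tight at $y_Q=u_Q/\lambda_Q$ into equations. An inequality that is tight at a relative interior point of $\Xi$ is tight on all of $\Xi$, so $(*)$ is preserved.

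Now $y_Q$ is in the relative interior of $Q$, and $x^*\in\sum_Q\lambda_Qy_Q+\operatorname{rec}(P)$. By Lemma 1, some cell $(Q,I)$ has $y_Q\notin\operatorname{conv}(P\setminus T)$. Let $p_1,\dots,p_d$ be a rational basis of the linear space parallel to $\operatorname{aff}(Q)$. Choose a rational $\varepsilon>0$ such that $Q$ contains all the points

$$y_Q\pm\varepsilon\sum_{s=1}^d\gamma^sp_s,\qquad\gamma=1,\dots,2td+1.$$

For each $\gamma$, at least one of the two points lies in $T$. So for $d+1$ values of $\gamma$, the points with a common sign lie in a common $S_i$. In particular, $i\notin I$. By the Vandermonde determinant, these points affinely span $\operatorname{aff}(Q)$. Add some of them to $V_i$, keeping it affinely independent, so that $\operatorname{aff}(V_i)\supseteq Q$.

Let $f_i'$ be given by Lemma 3(b) for the new $V_i$. Replace $(Q,I)$ by the two cells

$$\big(Q\cap\{f'_i\le0\},\ I\cup\{i\}\big)\quad\text{and}\quad\big(Q\cap\{f'_i\ge1\},\ I\cup\{i\}\big).$$

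On $Q$, the function $f'_i$ agrees with $f_i$ and with the $i$th function of every compatible set. So the new cells miss $S_i$, and $(*)$ still holds. This ends the round.

The nonnegative quantity $\sum_{(Q,I)}(2^{t-|I|}-1)$ decreases in each completed round, so at most $2^t-1$ rounds are completed. By Lemma 3 and the standard size estimates for rational polyhedra [15, Chapter 10], all choices in a round can be made with encoding length polynomial in that of the current data. Since $t$ is fixed, the final $T'$ has polynomial encoding length.

To verify the certificate, write $P\setminus T'$ as the union of the $2^t$ polyhedra $Q$ obtained by choosing one side of each split set. By Lemma 1, $x^*\in\operatorname{conv}(P\setminus T')$ if and only if $(x^*,1)\in\sum_QK_Q$. This is a linear program of polynomial size. ∎

## 6 Concluding remarks

### 6.1 Mixed-integer sets

Let $P\subseteq\mathbb R^n\times\mathbb R^{n'}$, where only the first $n$ variables are integer, and replace each $T\subseteq\mathbb R^n$ by $T\times\mathbb R^{n'}$. The bound in Lemma 2 does not involve the dimension, and projecting a point to $\mathbb R^n$ does not increase its height. We may therefore record projected points in the proofs of Theorems 1 and 2.

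The domination bound $B(\Delta,d)$ and both algorithms then remain valid, with $d\le n$ the dimension of the projection of $P$. The bound on the inequalities defining the closure becomes $B^{n+n'}$. Thus the continuous variables affect the dominating sets only through $\Delta$.

In this setting the oracle of Theorem 2 is also necessary. Given $Y=\{y_1,\dots,y_k\}\subseteq\mathbb Q^n$, let $P\subseteq\mathbb R^n\times\mathbb R^k$ be the simplex with vertices $(y_j,e_j)$. Then $Y\subseteq T$ if and only if $\operatorname{conv}(P\setminus(T\times\mathbb R^k))$ contains no vertex of $P$. So if some member of $\mathcal T$ contains $Y$, then some member of every dominating subfamily does.

It follows that finite dominating subfamilies of a given $\mathcal T\subseteq\mathcal T^*_{t,l}$ can be computed for all rational mixed-integer polyhedra *if and only if* $\mathcal T$ has a computable covering oracle.

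### 5.2 Domination and generation

Theorem 3 is a lower bound for dominating subfamilies. It does not show that the closure itself needs large coefficients, because several sets with small coefficients may together imply the cuts of one with large coefficients. Theorem 5 does not settle this either, since its bound depends on the point being separated. We leave open whether, for fixed $t\ge2$, the $t$-branch split closure is always generated by sets whose encoding length is polynomial in that of $P$.
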